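# Demand from Searching for Arms: What Endogenous Consideration Sets Can and Cannot Generate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which demand systems arise when heterogeneous consumers alternate between exploring known alternatives and searching for new ones, as in Fershtman and Pavan (2021). Prices are known in advance. They are paid per use in the discounted bandit model, or at purchase in the undiscounted Pandora model. The attainable Slutsky matrices are exactly the nonnegative combinations of rank-one matrices in which a single option gains at the expense of the others. At interior points, smooth demand obeys no further local restriction. With three brands and diversion ratios of at most one, the condition adds to the law of demand only a triangle inequality among three demand slopes. We also characterize the finite data sets that search can generate. The test is polyhedral, and it rejects some two-brand demand systems that search generates near every price. With enough separate search technologies to choose among, only the law of demand remains.

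**Keywords:** search, endogenous consideration sets, bandit problems, Slutsky matrix, revealed preference

## 1 Introduction

When the set of alternatives is fixed, optimal sequential search leaves no trace in demand. Weitzman's (1979) consumer buys as if she were making a static discrete choice, so her demand has the properties of a random utility model. In particular, all products are substitutes.

Fershtman and Pavan (2021, hereafter FP) let the decision maker expand her consideration set (hereafter, CS). She can point to an alternative inside the CS, but she cannot choose what search brings from outside it. FP show that an index policy is optimal, and that in their Pandora problem purchases are still determined by a static comparison of values. These values, however, involve the index of search, which depends on the price of every category that search may bring. Suppose a consumer holds brand 3 and search finds brand 1 or brand 2 at random. A cut in the price of brand 1 may set off a search, and so raise the demand for brand 2.

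In this paper, we ask how far this goes. Which demand systems can an endogenous CS generate? Does anything survive beyond the law of demand?

**Local restrictions.** A consumer at the margin is indifferent between two options, at most one of which is search. One side of her comparison is therefore a single brand, while the other may be a lottery over brands. We show that this asymmetry confines the Slutsky matrix to an explicit cone, whatever the learning process and the search technology. Conversely, every matrix in the cone is attained. Moreover, any smooth demand system with a symmetric Jacobian, interior shares, and a Slutsky matrix interior to the cone is reproduced exactly on a neighborhood. None of the higher-order sign conditions of discrete choice survives.

**Three brands.** The cone first becomes restrictive with three brands, and we describe it completely in that case. Raise the prices of brands $i$ and $j$ together, and let $\sigma_{ij}^2$ be the rate at which their combined demand falls. The law of demand allows any three numbers $\sigma_{12},\sigma_{13},\sigma_{23}$. With an endogenous CS, they must be the sides of a triangle. With an exogenous CS, the triangle has no obtuse angle.

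**Finite data.** Demands at finitely many prices can be generated by search if and only if Afriat's inequalities hold for a martingale, each at the time at which the corresponding choice is made. This condition defines a polytope. It is stronger than the local condition, already with two brands.

Section 2 sets up the model. Section 3 contains the local characterization, Section 4 the case of three brands, and Section 5 the finite-data test. Section 6 discusses extensions. Longer proofs are in the Appendix.

### 1.1 Related literature

Armstrong and Vickers (2015) characterize the demand systems generated by discrete choice; see also McFadden (1981). Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018) place Weitzman's model in that class, and Choi (2026) extends the reduction to bundles. FP and Greminger (2022) obtain eventual-purchase theorems with an endogenous CS. These papers derive demand from a given search problem. We describe the range of that map.

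Ke and Lin (2020) show that search over products with a common attribute can make competing products complements, so the possibility of complementarity is not our contribution. Feng, Li and Wang (2015) study choice models restricted only by convexity of the surplus function, which permit arbitrary complementarity consistent with the law of demand. We show that search for arms lies strictly between that class and discrete choice. Sato and Shirakawa (2026) characterize the inspection and choice probabilities attainable in Weitzman's model as information varies. Their set of boxes is fixed, whereas our question concerns price responses when it is not. We know of no earlier characterization of the demand generated by an endogenous CS.

Three of our tools are standard. Lemma 1 adapts Whittle's (1980) verification argument, and is a version of the payoff formula in FP's Theorem 1; see also Whittle (1981) and Keller and Oldale (2003). The martingale in Theorem 3 comes from the dual approach to optimal stopping (Davis and Karatzas, 1994; Rogers, 2002). The compactness of randomized stopping rules goes back to Baxter and Chacon (1977).

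## 2 Model

**Brands and prices.** Each category of alternatives belongs to a *brand* $i\in N=\{0,1,\dots,n\}$. Brand $i\ge1$ has a price $p_i\in\mathbb R$, which the consumer knows from the start. Brand 0 has $p_0=0$. It comprises the outside option, time spent searching, and any category whose price is not varied.

Let $e_0=0$, let $e_1,\dots,e_n$ be the unit vectors, and let $\Delta$ be their convex hull. For shares $x\in\Delta$, write $x_0=1-\sum_{i\ge1}x_i$. For a change in shares $z\in\mathbb R^n$, write $z_0=-\sum_{i\ge1}z_i$. Likewise, extend a symmetric $n\times n$ matrix to $N\times N$ so that its rows and columns sum to zero.

**Exploration and search.** As in FP, a consumer starts with a finite CS. Each alternative has a state $\omega^P$, which includes its category. The state changes only when the alternative is used, according to a distribution that depends on $\omega^P$ alone.

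There is one search technology, with state $\omega^S$. A search has expected cost $c(\omega^S)\ge0$. It draws a new state and a finite batch of new alternatives from a joint distribution that depends on $\omega^S$ alone. This dependence is otherwise unrestricted. The outside option pays zero.

**Payoffs.** We allow two specifications.

- **(D)** *The discounted model* (FP, Section 2). In each period the consumer uses one alternative, searches, or takes the outside option. Using an alternative of brand $i$ yields the expected flow $u(\omega^P)-p_i$. She maximizes $(1-\delta)$ times the expected discounted sum of flows, where $\delta\in(0,1)$. Her demand is the vector of expected discounted shares of time spent on each brand.
- **(U)** *The undiscounted Pandora model* (FP, Sections 6 and 7). Each alternative is a box, which reveals its value $v$ when opened at a cost $\lambda\ge0$. The problem ends when she takes the outside option or buys an opened box, which yields $v-p_i$. The numbers of searches and boxes are bounded. Her demand is the vector of purchase probabilities.

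**Populations and demand.** A *population* is a probability distribution over consumers of either kind. We assume standard Borel state spaces, uniformly bounded flows, values and costs, discount factors bounded away from one in (D), and uniform bounds on searches and boxes in (U).

Let $V(p)$ be the average value. A *demand* at $p$ is the average demand vector $x\in\Delta$ under some optimal policies. Those policies remain feasible at other prices, so $-x$ is a subgradient of the convex function $V$ at $p$. Where $V$ is differentiable, demand is $D(p)=-\nabla V(p)$.

Where $V$ is $C^2$, the *Slutsky matrix* is $S=-\partial D/\partial p=\nabla^2V$. It is positive semidefinite, and distinct brands $i,j$ are complements if $S_{ij}>0$. By the *law of demand* we mean convexity of $V$.

## 3 Local Characterization and Key Implications

### 3.1 The cone of Slutsky matrices

We first remove exploration from the problem.

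**Lemma 1.** *For every population there exist a Markov chain $(X_k)_{k\ge0}$, a hitting time $T$ with exponentially decaying tails, and functions $A_i(X)\in[-\infty,\infty)$, $i\in N$, none of which depends on $p$, such that*
$$V(p)=\sup_{\tau\le T}\mathbb E\,G(X_\tau,p),\qquad G(X,p)=\max_{i\in N}\{A_i(X)-p_i\}. \tag{1}$$
*The function $A_0$ is finite, and the finite values of $A_i(X_k)$ are bounded in absolute value by a constant times $1+k$.*

*Proof.* See the Appendix. □

With an exogenous CS, one can take $T=0$. Then (1) is an additive random utility model, so $S_{ij}\le0$ for all distinct $i,j\in N$.

**Definition 1.** A vector $z\in\mathbb R^n$ is *admissible* if $(z_0,\dots,z_n)$ does not have both two positive entries and two negative entries. The *search cone* $\mathcal K$ is the set of finite sums of matrices $zz^\top$ with $z$ admissible.

The admissible vectors are exactly the real multiples of the vectors $e_i-x$, with $i\in N$ and $x\in\Delta$. Indeed, $e_i-x$ has at most one positive entry. Conversely, if $z_i$ is the only positive entry of $z$, then $z=z_i(e_i-x)$ with $x_i=0$ and $x_j=-z_j/z_i$ for $j\ne i$. The cone $\mathcal K$ is closed, because it is generated by a compact set of matrices of trace one.

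**Theorem 1.** *Fix $p^*\in\mathbb R^n$.*

*(i) If the value $V$ of a population is $C^2$ near $p^*$, then $\nabla^2V(p^*)\in\mathcal K$.*

*(ii) Every $S\in\mathcal K$ is the Slutsky matrix at $p^*$ of some population in (U).*

*(iii) Let $D$ be a $C^n$ map from a neighborhood of $p^*$ to $\mathbb R^n$, with symmetric Jacobian. Suppose $D(p^*)\in\operatorname{int}\Delta$ and $-\partial D(p^*)/\partial p\in\operatorname{int}\mathcal K$. Then $D$ coincides near $p^*$ with the demand of a population in (D). The consumers can be taken to have stationary search technologies, alternatives with known constant flows, and finitely many different discount factors.*

*Proof.* See the Appendix. □

The intuition for part (i) is that demand moves when someone switches between stopping with brand $i$ and continuing to search. Her demand then jumps from $e_i$ to some $x$. By the envelope theorem, the same vector $e_i-x$ measures how prices move her toward the switch. She therefore contributes a multiple of $(e_i-x)(e_i-x)^\top$.

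Part (iii) goes beyond matching derivatives. Searching consumers reproduce a Taylor polynomial of the target, and consumers who never search reproduce the remainder exactly.

### 3.2 Implications for substitution patterns

**Corollary 1** (Two brands). *If $n\le2$, then $\mathcal K$ is the whole positive semidefinite cone. If $n\ge3$, it is a proper subset.*

At least four options are needed to have two entries of each sign. Conversely, if $z$ is inadmissible, then $zz^\top\notin\mathcal K$, because a sum of rank-one positive semidefinite matrices has rank one only if its terms are proportional.

**Corollary 2** (Complementarity is bounded). *Every $S\in\mathcal K$ satisfies*
$$\sum_{i,j\in N,\ i\ne j}\max\{S_{ij},0\}\le\frac{n-1}{n+1}\sum_{i\in N}S_{ii},$$
*and the constant is sharp.*

The left side is sublinear in $S$, so it suffices to check $zz^\top$, where one entry of $z$ is 1 and the other $n$ entries form a vector $-\rho$ with $\rho\ge0$. The two sums are then $1-|\rho|^2$ and $1+|\rho|^2$. Since the entries of $\rho$ sum to one, $|\rho|^2\ge1/n$, with equality for uniform $\rho$.

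Total complementarity thus never exceeds total own-price effects. The law of demand alone gives no such bound: for odd $n$, a vector with entries $\pm1$ gives the ratio $(n-1)/2$.

**Corollary 3** (Complexity). *Deciding whether a rational matrix belongs to $\mathcal K$, with $n$ part of the input, is NP-hard.*

A matrix $M$ is *completely positive* if it is a sum of matrices $yy^\top$ with $y\ge0$. Deciding this property is NP-hard (Dickinson and Gijben, 2014). Let $S=\begin{pmatrix}M&M\\M&M\end{pmatrix}$. If $S=\sum zz^\top$, each $z$ is orthogonal to the kernel of $S$, so $z=(y,y)$. Such a vector is admissible exactly when $y\ge0$ or $y\le0$. Hence $S\in\mathcal K$ if and only if $M$ is completely positive.

## 4 Three Brands

For distinct $i,j\in N$, let $\sigma_{ij}=(S_{ii}+2S_{ij}+S_{jj})^{1/2}$. When $n=3$, complementary pairs in $N$ have the same value, so there are only three such numbers.

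**Theorem 2.** *Let $n=3$ and let $S$ be positive semidefinite.*

*(i) $S\in\mathcal K$ if and only if, for all distinct $i,j,k\in N$, all $\alpha,\beta\ge0$, and all $\gamma\ge\alpha+\beta$,*
$$\alpha^2S_{ii}+\beta^2S_{jj}+\gamma^2S_{kk}+2\alpha\gamma S_{ik}+2\beta\gamma S_{jk}\ \ge\ 2\alpha\beta S_{ij}. \tag{2}$$

*(ii) If $S\in\mathcal K$, each of $\sigma_{12},\sigma_{13},\sigma_{23}$ is at most the sum of the other two. The converse holds if diversion ratios are at most one, that is, if $-S_{jk}\le S_{kk}$ for all $j,k\in N$.*

*Proof.* See the Appendix. □

The proof shows that (2) and the triangle inequality $\sigma_{ij}\le\sigma_{ik}+\sigma_{jk}$ are necessary for every $n\ge3$. With an exogenous CS, the squares satisfy the triangle inequality too, since
$$\sigma_{ik}^2+\sigma_{jk}^2-\sigma_{ij}^2=-2S_{ij}-2\sum_{l\notin\{i,j,k\}}S_{kl}\ge0.$$
An obtuse triangle therefore rules out a fixed CS. A failure to form a triangle rules out an endogenous one as well.

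For example, suppose that marginal consumers choose between two stores, and cannot foresee what they will buy in either. The first leads to brand 1 or brand 2 with equal probability. The second leads to brand 3 or brand 0 with equal probability. Then $\sigma_{12}>0=\sigma_{13}=\sigma_{23}$. No population in Section 2 produces this pattern, however rich its learning and search.

## 5 Finite Data

A *data set* consists of prices $p^t\in\mathbb R^n$ and shares $x^t\in\Delta$, for $t\in J=\{1,\dots,m\}$. It is *generated* by a population if each $x^t$ is a demand at $p^t$. It satisfies the law of demand if and only if there are numbers $w_t$ with
$$w_s\ge w_t+x^t\cdot(p^t-p^s)\qquad\text{for all }s\in J \tag{3}$$
for every $t$. These are the quasilinear version of Afriat's (1967) inequalities, equivalent to cyclic monotonicity (Rockafellar, 1970).

Define sets $\mathcal P_I\subset\mathbb R^m\times\Delta^I$, for $I\subseteq J$, recursively. Let $\mathcal P_\emptyset=\mathbb R^m$. For nonempty $I$, let $\mathcal P_I$ be the convex hull of all $(w,(x^r)_{r\in I})$ such that, for some $t\in I$:

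- $x^t$ is a vertex of $\Delta$;
- (3) holds for this $t$;
- $(w,(x^r)_{r\in I\setminus\{t\}})\in\mathcal P_{I\setminus\{t\}}$.

**Theorem 3.** *The following are equivalent.*

*(a) The data set is generated by a population.*

*(b) There exist a uniformly integrable $\mathbb R^m$-valued martingale $w(k)$, finite stopping times $\tau_t$, and random brands $i_t$ known at time $\tau_t$, such that $\mathbb E\,e_{i_t}=x^t$ and, almost surely,*
$$w_s(\tau_t)\ge w_t(\tau_t)+e_{i_t}\cdot(p^t-p^s)\qquad\text{for all }s,t\in J.$$

*(c) $(w,(x^t)_{t\in J})\in\mathcal P_J$ for some $w\in\mathbb R^m$.*

*(d) The data set is generated by a finite population in (U) whose members can search at most $m-1$ times.*

*Moreover, $\mathcal P_J$ is a polyhedron. For given prices, the demands that can be generated thus form a polytope.*

*Proof.* See the Appendix. □

Requiring all the $\tau_t$ to coincide gives discrete choice. Letting them differ is all that an endogenous CS adds. The test is a finite linear program, although we make no claim that it is small.

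### 5.1 Local consistency does not imply global consistency

**Proposition 1.** *Let $n=2$. There is a real-analytic demand system $D:\mathbb R^2\to\operatorname{int}\Delta$, with a symmetric positive definite Slutsky matrix everywhere, that is generated by some population near each price but by no single population at all prices. Four prices suffice to reject it.*

*Proof.* Consider the following data.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $p^t$ | $(2,2)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
| $x^t$ | $(\frac12,0)$ | $(\frac12,\frac12)$ | $(0,\frac12)$ | $(\frac12,\frac12)$ |

They satisfy (3) with $w=(-\frac12,\frac12,\frac12,0)$.

Every point of $\mathcal P_I$ satisfies (3) for all $t\in I$. Hence, if (c) held, the data would be an average of data sets that satisfy the law of demand and in each of which some $x^t$ is a vertex. Zero shares must remain zero in each component, so its demands have the form $(a,0)$, $(b,1-b)$, $(0,c)$, $(d,1-d)$. Summing (3) along the cycles $(2,4)$, $(3,4)$, $(1,2,3)$ and $(1,4,3)$ gives
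$$d-b\le0,\qquad1-c-d\le0,\qquad2a+1-2b-2c\le0,\qquad a+1-d-2c\le0.$$
All four bind for the average, so they bind in each component. This forces $a=b=c=d=\frac12$, and no demand is a vertex. The data therefore cannot be generated. By Theorem 3, neither can any sufficiently close demands at these prices.

Now mix $(w_t,x^t)$, with a small weight, with the surplus and demand of a logit model at $p^t$. The resulting $(\hat w_t,\hat x^t)$ satisfy (3) strictly for $s\neq t$. The $\hat x^t$ lie in $\operatorname{int}\Delta$ and affinely span $\mathbb R^2$. Let
$$V_\kappa(p)=\kappa^{-1}\log\sum_t\exp\big(\kappa[\hat w_t+\hat x^t\cdot(p^t-p)]\big),\qquad D=-\nabla V_\kappa.$$
The Hessian is $\kappa$ times the covariance matrix of a distribution that charges every $\hat x^t$, so it is positive definite. Corollary 1 and Theorem 1(iii) then apply at each price. But $D(p^t)\to\hat x^t$ as $\kappa\to\infty$, so $D$ fails the test for large $\kappa$. □

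## 6 Extensions

**Several search technologies.** FP note that the index policy remains optimal with several independent search arms. The restrictions above do not carry over.

**Proposition 2.** *Suppose consumers in (U) may have several independent search technologies. With two, every positive semidefinite matrix is a Slutsky matrix. With $m$, every data set of size $m$ that satisfies the law of demand can be generated.*

*Proof.* Give a consumer an empty CS and technologies that can each be used once. Technology $t$ costs $L$. With probability $x^t_j$, it brings a box of brand $j$ with sure value $L+b_t$ and no inspection cost. On a bounded set of prices, if the $b_t$ are large and $L$ is larger still, she uses exactly one technology. Her value is $\max_t\{b_t-x^t\cdot p\}$.

Taking $b_t=w_t+x^t\cdot p^t$ plus a common constant proves the second claim. For the first, repeat Step 2 of the proof of Theorem 1 with $z=x^1-x^2$, which can point in any direction. □

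The cone $\mathcal K$ is thus the observable content of the assumption that a consumer can decide whether to search, but not where.

**Other stopping problems.** The necessity parts of Theorems 1–3 use only (1). They also apply to other stopping problems that satisfy the conditions of Lemma 1, such as finite-horizon sequential sampling from a single, possibly multidimensional, signal process.

**Limits of the analysis.** We assume that prices are anticipated and enter additively. We do not cover discounted Pandora problems in which inspection takes time but the price is paid only after it. In that case a price change no longer shifts a box's index one for one, and Lemma 1 does not apply. The converses in Theorem 1(ii) and Theorem 3 use (U) and may use unpriced categories. We do not characterize the demands attainable at one fixed $\delta<1$.

## References

Afriat, S. (1967). "The construction of utility functions from expenditure data," *International Economic Review*, 8, 67–77.

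Armstrong, M. (2017). "Ordered consumer search," *Journal of the European Economic Association*, 15, 989–1024.

Armstrong, M. and J. Vickers (2015). "Which demand systems can be generated by discrete choice?" *Journal of Economic Theory*, 158, 293–307.

Baxter, J. and R. Chacon (1977). "Compactness of stopping times," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 40, 169–181.

Choi, M. (2026). "Understanding Pandora's rule: Why it works and when it works," arXiv:2612.02097.

Choi, M., Dai, A. and K. Kim (2018). "Consumer search and price competition," *Econometrica*, 86, 1257–1281.

Davis, M. and I. Karatzas (1994). "A deterministic approach to optimal stopping," in *Probability, Statistics and Optimisation*, Wiley.

Dickinson, P. and L. Gijben (2014). "On the computational complexity of membership problems for the completely positive cone and its dual," *Computational Optimization and Applications*, 57, 403–415.

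Feng, G., Li, X. and Z. Wang (2015). "Analysis of discrete choice models: A welfare-based framework," arXiv:1503.01854.

Fershtman, D. and A. Pavan (2021). "Searching for arms: Experimentation with endogenous consideration sets," Foerder Institute Working Paper 13-2021.

Greminger, R. (2022). "Optimal search and discovery," *Management Science*, 68, 3904–3924.

Ke, T. T. and S. Lin (2020). "Informational complementarity," *Management Science*, 66, 3699–3716.

Keller, G. and A. Oldale (2003). "Branching bandits: A sequential search process with correlated pay-offs," *Journal of Economic Theory*, 113, 302–315.

Kleinberg, R., Waggoner, B. and E. G. Weyl (2016). "Descending price optimally coordinates search," *ACM Conference on Economics and Computation*.

McFadden, D. (1981). "Econometric models of probabilistic choice," in *Structural Analysis of Discrete Data with Econometric Applications*, MIT Press.

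Rockafellar, R. T. (1970). *Convex Analysis*, Princeton University Press.

Rogers, L. C. G. (2002). "Monte Carlo valuation of American options," *Mathematical Finance*, 12, 271–286.

Sato, H. and R. Shirakawa (2026). "Feasible search behavior," arXiv:2609.16431.

Weitzman, M. (1979). "Optimal search for the best alternative," *Econometrica*, 47, 641–654.

Whittle, P. (1980). "Multi-armed bandits and the Gittins index," *Journal of the Royal Statistical Society B*, 42, 143–149.

Whittle, P. (1981). "Arm-acquiring bandits," *Annals of Probability*, 9, 284–292.

## 7 Appendix

**Proof of Lemma 1.** Fix a consumer.

*Step 1: alternatives.* Let $\varphi_{\omega^P}(M)$ be the value of a single alternative of brand $i$ when the consumer may retire at any time with payoff $M$. Then $\varphi_{\omega^P}(M)=\max\{M,Q_{\omega^P}(M)\}$, where:

- in (D), $Q_{\omega^P}(M)=(1-\delta)(u(\omega^P)-p_i)+\delta\,\mathbb E\varphi_{\tilde\omega^P}(M)$, with $\tilde\omega^P$ the next state;
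- in (U), $Q_{\omega^P}(M)=-\lambda+\mathbb E\max\{v-p_i,M\}$ for a closed box, and $Q_{\omega^P}(M)=v-p_i$ for an open one.

At $p_i=0$, the function $\varphi_{\omega^P}$ is convex, nondecreasing and 1-Lipschitz. It is constant for small $M$ and equals $M$ for large $M$. Its right derivative is therefore the distribution function of a bounded random variable $W_{\omega^P}$, and $\varphi_{\omega^P}(M)=\mathbb E\max\{W_{\omega^P},M\}$.

Charging $p_i$ is the same as raising $M$ by $p_i$ and then subtracting $p_i$ from the value. So in general
$$\varphi_{\omega^P}(M)=\mathbb E\max\{W_{\omega^P}-p_i,M\},$$
and the law of $W_{\omega^P}$ does not depend on prices.

*Step 2: search.* Draw an independent $W$ for each alternative that a search brings. Let $Y$ be the largest of the net values $W-p_i$, with $Y=-\infty$ for an empty batch. For $M\ge0$, define $\varphi_{\omega^S}$ by
$$\varphi_{\omega^S}(M)=\max\{M,Q_{\omega^S}(M)\},\qquad Q_{\omega^S}(M)=-(1-\delta)c(\omega^S)+\delta\,\mathbb E\varphi_{\tilde\omega^S}(\max\{M,Y\}). \tag{4}$$
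In (U), replace both $1-\delta$ and $\delta$ by 1, and set $\varphi_{\omega^S}(M)=M$ when no searches remain.

Value iteration from $\varphi(M)=M$ shows that $\varphi_{\omega^S}$ is convex, nondecreasing, 1-Lipschitz, and equal to $M$ for large $M$. Hence $\varphi_{\omega^S}(M)=\mathbb E\max\{Z,M\}$ on $[0,\infty)$ for a bounded $Z\ge0$. The law of $Z$ does depend on prices.

*Step 3: verification.* Call search and each alternative in the CS an *option*. Give the options independent variables $R_o$, equal to $Z$ for search and to $W-p_i$ for an alternative. Let $\Phi=\mathbb E\max\{0,\max_oR_o\}$, a bounded function of the state of the problem.

Let $M_o$ be the maximum of 0 and the variables other than $R_o$. By independence,
$$\Phi=\mathbb E\varphi_o(M_o)\ge\mathbb EQ_o(M_o).$$
By Steps 1 and 2, the right side is the payoff from taking option $o$ once and continuing with $\Phi$. The outside option yields $\delta\Phi$ in (D) and 0 in (U), and neither exceeds $\Phi$.

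If all $R_o\le0$ almost surely, then $\Phi=0$ and the outside option attains it. Otherwise, let $o$ have the largest essential supremum, $r>0$. For $0\le M<r$ we have $\varphi_o(M)>M$, so $\varphi_o(M)=Q_o(M)$. By continuity, the same holds at $M=r$. Since $0\le M_o\le r$, option $o$ attains $\Phi$.

Thus $\Phi$ solves the Bellman equation. It is the value function, by contraction in (D) and by backward induction in (U).

*Step 4: the stopping problem.* The value is therefore $\mathbb E\varphi_{\omega^S}(M_0)$, where $M_0$ is the largest of 0 and the initial net values $W-p_i$. By (4), this is the value of a stopping problem in which each alternative reveals its $W$ on arrival. In (D), each search costs $(1-\delta)c$ and, with probability $1-\delta$, ends the problem and leaves only the outside option.

Let $X_k$ record the consumer's type, the state of search, the cost incurred so far, the best available $W$ of each brand, and whether the problem has ended. Let $A_i$ be the best available $W$ of brand $i$ less the cost incurred. The outside option counts as $W=0$ of brand 0, and $A_i=-\infty$ if brand $i$ is unavailable. Let $T$ be the time at which the problem ends or searches run out. Drawing the type at time 0 gives (1). ■

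**Proof of Theorem 1.** Step 1 proves part (i), Step 2 proves part (ii), and Steps 3–5 prove part (iii).

*Step 1.* Let $\mathcal C$ be the set of Lipschitz functions $f:\mathbb R^n\to\mathbb R$ such that, for every smooth compactly supported probability density $\eta$,
$$-\nabla(f*\eta)\in\Delta\quad\text{and}\quad\nabla^2(f*\eta)\in\mathcal K\quad\text{everywhere.}$$
This set contains the constants, and every smooth $f$ with $-\nabla f\in\Delta$ and $\nabla^2f\in\mathcal K$. Because $\Delta$ and $\mathcal K$ are closed and convex, $\mathcal C$ is closed under integrable averages. Its members share a Lipschitz constant, so it is also closed under finite pointwise limits.

We claim that if $f\in\mathcal C$ and $\ell(p)=a-p_i$, then $\max\{f,\ell\}\in\mathcal C$. By mollifying, we may assume that $f$ is smooth. Write $x=-\nabla f$. Let $\psi$ be smooth and convex with $0\le\psi'\le1$, and put $g=\ell+\psi(f-\ell)$. Then
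$$-\nabla g=(1-\psi')e_i+\psi'x\in\Delta,\qquad\nabla^2g=\psi'\,\nabla^2f+\psi''\,(e_i-x)(e_i-x)^\top\in\mathcal K.$$
Letting $\psi(y)\to y^+$ proves the claim.

Now let $V_r(X,p)$ be the value in (1) from state $X$ when at most $r$ more steps are allowed. Then $V_0=G$. Also $V_{r+1}=G$ at terminal states, and $V_{r+1}=\max\{G,\mathbb E[V_r(X',\cdot)\mid X]\}$ at the others. Applying the claim once for each available brand, induction gives $V_r(X,\cdot)\in\mathcal C$.

By dominated convergence, $\mathbb EV_r(X_0,\cdot)\to V$, so $V\in\mathcal C$. If $V$ is $C^2$ near $p^*$, shrinking the support of $\eta$ gives $\nabla^2V(p^*)\in\mathcal K$.

*Step 2.* From now on write $q=p-p^*$, with $q_0=0$ and $\max_j|q_j|\le1$. Fix $i\in N$, $x\in\Delta$ and $y\in[-1,1]$, and let $z=e_i-x$. Set $a=2$ if $i\ne0$, and $a=0$ if $i=0$. We construct a *searcher* with value
$$\max\{a-q_i,\ a-y-x\cdot q\}=a-y-x\cdot q+(y-z\cdot q)^+. \tag{5}$$

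In (U), let all boxes be free to open. If $i\neq0$, she starts with a box of brand $i$ and value $p_i^*+a$. She can search once, at cost $L-a+y$. With probability $x_j$, $j\in N$, she finds a box of brand $j$ and value $p^*_j+L$. For large $L$, her value is (5).

If $\phi$ is $C^2$ and $|s|<r$, then
$$\phi(s)=\int_{-r}^r(y-s)^+\phi''(y)\,dy+\text{an affine function of }s. \tag{6}$$

Write $S=\sum_k\lambda_kz_kz_k^\top$, with $z_k=e_{i_k}-x_k$ and $\lambda_k>0$. Give the searchers $(i_k,x_k,y)$ the density $\lambda_k$ on $y\in[-r,r]$. By (5) and (6), their total value has Hessian $S$ near $q=0$. For small $r$, their mass is below one.

Complete the population with *captives*. A captive of brand $i$ has value $a-q_i$ and a search technology that finds nothing. This proves part (ii).

*Step 3.* If $x\in\operatorname{int}\Delta$, the value (5) also arises in (D). Let $\delta=1-x_0$. If $i\ne0$, the consumer starts with an alternative of brand $i$ and constant flow $p_i^*+a$. Each search finds, with probability $x_j/\delta$, an alternative of brand $j\ge1$ with constant flow $p_j^*+L$. The cost $c$ of each search solves
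$$\delta L-(1-\delta)c=a-y,$$
and it is positive for large $L$.

After one discovery, she can secure at least $L-1$. Searching again yields at most $-(1-\delta)c+\delta(L+1)\le4$. So for large $L$ she searches at most once, and her value is (5).

We also use *non-searchers*, whose search finds nothing and who hold one alternative of each brand $j\ge1$, with constant flow $p^*_j+v_j$. Their value is $h(v-q)$, where $h(v)=\max\{0,v_1,\dots,v_n\}$.

Let $\mathcal L=(\partial_1+\dots+\partial_n)\partial_1\cdots\partial_n$. For compactly supported $g\in C^{n+1}$,
$$\int h(v-q)\,\mathcal Lg(v)\,dv=g(q). \tag{7}$$
To see this, note that $\sum_j\partial_jh(v-q)=1-\mathbf 1\{v\le q\}$ almost everywhere. Integrating by parts, and using $\int\partial_1\cdots\partial_ng=0$, the left side of (7) equals $\int_{v\le q}\partial_1\cdots\partial_ng=g(q)$.

*Step 4.* Near $q=0$, write $D=-\nabla\hat V$ with $\hat V\in C^{n+1}$. Fix $\varepsilon>0$. Choose a smooth compactly supported $\beta\ge0$ with $\beta(0)>0$, and let $B(q)=\int h(v-q)\beta(v)\,dv$. The function $B$ is smooth. After scaling $\beta$ down, we have $\int\beta<\varepsilon$ and $\nabla^2(\hat V-B)(0)\in\operatorname{int}\mathcal K$.

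Write $\hat V-B=P+R$, where $P$ is the Taylor polynomial of degree $n+1$ at 0. Let $\chi$ be a smooth compactly supported function equal to 1 near 0, and put $g_r(q)=\chi(q/r)R(q)$.

The derivatives of $R$ of order $d\le n+1$ are $o(|q|^{n+1-d})$. By the Leibniz rule, $\sup|\mathcal Lg_r|\to0$ as $r\to0$. The support of $g_r$ shrinks to 0, so $\beta+\mathcal Lg_r\ge0$ for small $r$. Its integral is $\int\beta<\varepsilon$. By (7), non-searchers with this density have total value $B+R$ near 0.

*Step 5.* It remains to produce $P$. The $d$-th powers of the linear forms in any nonempty open set span the homogeneous polynomials of degree $d$. So there are finitely many $z_k=e_{i_k}-x_k$, with $x_k\in\operatorname{int}\Delta$, whose powers $(z_k\cdot q)^d$ span these polynomials for each $3\le d\le n+1$.

The matrices $(e_i-x)(e_i-x)^\top$ with $x\in\operatorname{int}\Delta$ generate a convex cone whose closure is $\mathcal K$. That cone therefore contains $\operatorname{int}\mathcal K$, and in particular contains $\nabla^2P(0)-\epsilon'\sum_kz_kz_k^\top$ for small $\epsilon'>0$. After enlarging the family, we can thus write $\nabla^2P(0)=\sum_k\lambda_kz_kz_k^\top$ with every $\lambda_k>0$. It follows that
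$$P(q)=\sum_k\phi_k(z_k\cdot q)+\text{an affine function},$$
where the $\phi_k$ are polynomials with $\phi_k''(0)=\lambda_k>0$.

Give the searchers $(i_k,x_k,y)$ of Step 3 the density $\phi_k''(y)$ on $[-r',r']$. For small $r'$, these densities are positive and have total mass below $\varepsilon$. By (5) and (6), the total value of these searchers is $P$ near 0, up to an affine function.

We now have a mass $\mu<2\varepsilon$ of consumers whose total value is $\hat V$ near 0, up to an affine function. Their total demand at $p^*$ is $\mu\bar x$ for some $\bar x\in\Delta$. Since $D(p^*)$ is interior, $(D(p^*)-\mu\bar x)/(1-\mu)\in\Delta$ if $\varepsilon$ was chosen small enough. Add a mass $1-\mu$ of captives in these proportions. The population's value is then $\hat V$ plus a constant near 0, so its demand is $D$. ■

**Proof of Theorem 2.** Inequality (2) is the statement $\langle F,S\rangle\ge0$ for the quadratic form
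$$F(z)=(\alpha z_i+\beta z_j+\gamma z_k)^2-4\alpha\beta z_iz_j, \tag{8}$$
where the pairing is defined by $\langle F,zz^\top\rangle=F(z)$.

*Step 1: necessity.* Let $z$ be admissible. If $z_iz_j\le0$, then $F(z)\ge0$. Otherwise, replacing $z$ by $-z$ if needed, assume $z_i,z_j>0$.

If $z_k\ge0$, then $F(z)\ge(\alpha z_i-\beta z_j)^2\geq 0$. If $z_k<0$, it is the only negative entry, so $-z_k\ge z_i+z_j$. In that case,
$$|\alpha z_i+\beta z_j+\gamma z_k|\ge(\gamma-\alpha)z_i+(\gamma-\beta)z_j\ge\beta z_i+\alpha z_j\ge2\sqrt{\alpha\beta z_iz_j},$$
and again $F(z)\ge0$. This step holds for any $n$.

*Step 2: the geometry of an extreme form.* Let $n=3$. The dual cone $\mathcal K^*$ consists of the quadratic forms that are nonnegative on admissible vectors. It is closed, and it is pointed because the admissible set has nonempty interior. It is therefore generated by its extreme rays. Since $\mathcal K$ is closed and $S$ is positive semidefinite, it suffices to show that every extreme $F\in\mathcal K^*$ that takes a negative value has the form (8) with $\gamma\ge\alpha+\beta$.

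Suppose $F(z)<0$ and $F(z')<0$. Choose the sign of $z'$ so that the associated bilinear form is nonpositive at $(z,z')$. Then $F<0$ on the segment from $z$ to $z'$. This segment contains no admissible vector, so no entry changes sign along it. Hence, for some labeling $\{i,j,k,l\}=N$,
$$\{F<0\}\subset C\cup(-C),\qquad C=\{z_i,z_j>0>z_k,z_l\}.$$

The plane $\Pi=\{z_i+z_j=1\}$ meets $C$ in an open square. On $\Pi$, the form $F$ is a quadratic polynomial whose negative set is nonempty and bounded. Its quadratic part is therefore positive definite. Equivalently, $F$ is positive definite on $\{z_i+z_j=0\}$.

The set $\{F\le0\}\cap\Pi$ is thus a solid ellipse in the closed square. It avoids the corners and touches each side at most once, tangentially. The nonzero admissible zeros of $F$ are exactly the multiples of these contact points.

Suppose there are at most two contact points. Let $\ell\ne0$ be a linear form that vanishes at them. Near a contact point $z^*$, the admissible points of $\Pi$ lie on or beyond the tangent line. There, $F(z)\ge c|z-z^*|^2$ for some $c>0$. Away from the contact directions, $F$ is bounded below by a positive constant on admissible unit vectors. So $F-\epsilon\ell^2\in\mathcal K^*$ for small $\epsilon>0$. As $F$ is not a multiple of $\ell^2$, this contradicts extremality.

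*Step 3: identifying the form.* The ellipse therefore touches at least three sides. After relabeling, and replacing $z$ by $-z$ if needed, these are $z_i=0$, $z_j=0$ and $z_k=0$.

Use $(z_i,z_j,z_k)$ as coordinates. Every vector with a zero entry is admissible. So, on each coordinate plane, $F$ is a nonzero positive semidefinite form that vanishes at the contact point. Given the signs of the contact points, the three restrictions are
$$(\alpha z_i-\beta z_j)^2,\qquad(\alpha z_i+\gamma z_k)^2,\qquad(\beta z_j+\gamma z_k)^2$$
for some $\alpha,\beta,\gamma>0$. These determine all coefficients of $F$ and give (8).

Finally, $F$ is positive semidefinite on the plane $z_l=0$, where it equals $((\gamma-\alpha)z_i+(\gamma-\beta)z_j)^2-4\alpha\beta z_iz_j$. The determinant condition is $(\gamma-\alpha)(\gamma-\beta)\ge\alpha\beta$, that is, $\gamma\ge\alpha+\beta$. This proves part (i).

*Step 4: the triangle inequality.* At $\gamma=\alpha+\beta$, inequality (2) reads
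$$(\alpha+\beta)(\alpha\sigma_{ik}^2+\beta\sigma_{jk}^2)\ge\alpha\beta\,\sigma_{ij}^2.$$
The infimum of $(\alpha+\beta)(\sigma_{ik}^2/\beta+\sigma_{jk}^2/\alpha)$ over $\alpha,\beta>0$ is $(\sigma_{ik}+\sigma_{jk})^2$. So these inequalities are jointly equivalent to $\sigma_{ij}\le\sigma_{ik}+\sigma_{jk}$.

For $\gamma\ge\alpha+\beta$, the derivative of the left side of (2) in $\gamma$ is at least $2\alpha(S_{kk}+S_{ik})+2\beta(S_{kk}+S_{jk})$. This is nonnegative when diversion ratios are at most one. The case $\gamma=\alpha+\beta$ then implies all the others. ■

**Proof of Theorem 3.** Clearly (d) implies (a).

*Step 1: $\mathcal P_I$ is a polyhedron.* The set $\mathcal P_I$ is the convex hull of finitely many pieces, one for each $t\in I$ and each vertex of $\Delta$. By induction, each nonempty piece is a polyhedron with the same recession cone,
$$\{(w,0):w_s\ge w_t\text{ for all }t\in I,\ s\in J\}.$$
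Each piece is thus a polytope plus this cone, and so is their convex hull.

*Step 2: (a) implies (b).* In problem (1), a *randomized rule* is a nonnegative adapted process $\pi_{k,i}$ that sums to one and vanishes when $k>T$ or $A_i(X_k)=-\infty$. These rules form a bounded closed convex subset of the Hilbert space with squared norm $\mathbb E\sum_{k,i}\pi_{k,i}^2$. They are therefore weakly compact.

By the bounds in Lemma 1, the gross payoff $a(\pi)=\mathbb E\sum\pi_{k,i}A_i(X_k)$ and the demand $x(\pi)=\mathbb E\sum\pi_{k,i}e_i$ are continuous and linear in $\pi$. Hence the attainable pairs $(a,x)$ form a compact convex set, and $V(p)=\max(a-x\cdot p)$ over this set. It follows that every subgradient of $V$ at $p$ equals $-x(\pi)$ for an optimal $\pi$.

Add independent randomization at time 0. For each $t$, we obtain a stopping time $\tau_t\le T$ and a choice $i_t$ that are optimal at $p^t$ and satisfy $\mathbb Ee_{i_t}=x^t$.

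Let $w_s(k)$ be the martingale part in the Doob decomposition of the Snell envelope of $G(X_{k\wedge T},p^s)$. The rewards are dominated by an integrable variable, so $w_s$ is uniformly integrable. It satisfies $w_s(k)\ge G(X_{k\wedge T},p^s)$ and $\mathbb Ew_s(0)=V(p^s)$. In particular,
$$w_s(\tau_t)\ge A_{i_t}(X_{\tau_t})-p^s_{i_t}.$$
For $s=t$, both sides have expectation $V(p^t)$, so they are equal almost surely. Subtracting this equality from the inequality gives (b).

*Step 3: (b) implies (c).* Order the observations as $t_1,\dots,t_m$ by their stopping times, breaking ties by label. The times $\theta_r=\tau_{t_r}$ are stopping times, and $t_1,\dots,t_r$ and $i_{t_r}$ are known at $\theta_r$. Let $I_r=\{t_r,\dots,t_m\}$ and $x^t(r)=\mathbb E[e_{i_t}\mid\mathcal F_{\theta_r}]$.

We show by backward induction that $(w(\theta_r),(x^t(r))_{t\in I_r})\in\mathcal P_{I_r}$ almost surely. The set $I_{r+1}$ is known at $\theta_r$, and $\mathcal P_{I_{r+1}}$ is closed and convex. So the induction hypothesis and optional sampling give
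$$(w(\theta_r),(x^t(r))_{t\in I_{r+1}})\in\mathcal P_{I_{r+1}}.$$
For $r=m$, this is trivial. Moreover, $x^{t_r}(r)=e_{i_{t_r}}$ is a vertex, and by (b) it satisfies (3) with $w(\theta_r)$. This completes the induction. Taking expectations at $r=1$ gives (c).

*Step 4: (c) implies (d).* An *offer* $(a,i)$ pays $a-p_i$ if accepted. In an *offer problem*, the decision maker sees a random sequence of offers, with finitely many possible histories and no recall. She must accept exactly one.

We claim that, for nonempty $I$ and any point of $\mathcal P_I$, there is an offer problem of length $|I|$ such that:

- for every $s\in J$, no rule earns more than $w_s$ at $p^s$;
- for every $t\in I$, some rule earns $w_t$ at $p^t$ and has demand $x^t$.

An observed initial chance move handles convex combinations. So consider a point in the piece where $x^t=e_i$. Make the first offer $(w_t+p_i^t,i)$. If $I\setminus\{t\}$ is nonempty, follow it with the problem that induction provides for that set.

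By (3), accepting the first offer earns at most $w_s$ at $p^s$, and it earns exactly $w_t$ at $p^t$. Rejecting it earns at most $w_s$ at $p^s$, and it delivers the required payoff and demand for each observation in $I\setminus\{t\}$. This proves the claim.

Now take $I=J$ and turn the offer problem into a search problem. Each history becomes its own category. If the $k$-th offer is $(a,i)$, it becomes a box of brand $i$ with sure value $a+kL$ and no inspection cost. The first box is in the initial CS, and its distribution defines the population. Each search costs $L$ and brings the next box.

For large $L$, at every $p^s$, the latest box is better than all earlier boxes and the outside option. Buying it yields $a-p_i+L$, net of all search costs. The consumer's problem is therefore the offer problem with payoffs shifted by $L$, and each $x^t$ is a demand at $p^t$. ■
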